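# Second-order Karush-Kuhn-Tucker Multiplier Rules on a Neighborhood Characterize Stable Optimality under Metric Subregularity in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order Karush-Kuhn-Tucker multiplier rule with the envelope-like term is necessary for optimality, but even its strict form is not sufficient. We prove that the rule becomes sufficient, with no strictness, when it holds at all nearby Karush-Kuhn-Tucker points of the linearly perturbed problems. We assume a reflexive decision space, $C^2$ data and metric subregularity. The constraint set is an arbitrary closed convex subset of a Banach space. The rule on a neighborhood characterizes variational convexity and, with a positive margin, tilt stability with its exact constant. The multipliers can be chosen with an explicit bound. In Hilbert spaces, second-order adjacent sets suffice, while in $L^1$ the theorem fails. The main tool is a second-order mean value theorem. We deduce sufficient conditions for weak nondominated points of vector problems with variable ordering structures that admit such a constraint description.

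## 1. Introduction

Let $X$ and $Z$ be real Banach spaces, $K\subseteq Z$ a closed convex set, and $f\colon X\to\mathbb R$ and $g\colon X\to Z$ maps of class $C^2$. We study the problem

$$\text{Min } f(x)\quad\text{such that}\quad g(x)\in K. \tag{1.1}$$

Generalized inequalities correspond to $K=-D$ for a cone $D$. Vector problems with smoothly varying ordering cones reduce to (1.1) by scalarization.

Suppose that $x$ is a local minimizer and that a constraint qualification holds. For every critical direction $u$ and every convex subset $\mathcal T$ of the second-order contingent set $T^2(K,g(x),g'(x)u)$, there is then a Karush-Kuhn-Tucker (KKT) multiplier $z^*$ with

$$f''(x)(u,u)+\langle z^*,g''(x)(u,u)\rangle\ \ge\ \sup_{z\in\mathcal T}\langle z^*,z\rangle . \tag{1.2}$$

The right-hand side expresses Kawasaki's envelope-like effect [13]; see also [3, 8]. Phan and Nguyen [20] took the second-order adjacent set for $\mathcal T$, carried the rule over to set-valued problems with variable ordering structures, and studied boundedness of second-order multipliers. One of their motivations was to recognize solutions. This requires a converse of (1.2) for general $K$ and infinite-dimensional $X$.

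The known converses at a single point need additional structure. For finite-dimensional $X$, one assumes that $K$ is second-order regular [3] or parabolically regular [16]. In infinite dimensions, one usually also assumes a Legendre form, or else enlarges the critical cone [4]. Some such hypothesis is unavoidable, as Example 4.6 shows.

Conditions on a neighborhood appear in the study of tilt stability [21] and variational convexity [22]. For prox-regular functions, these properties are characterized by generalized second derivatives of the whole extended-valued objective [7, 11, 18, 21]. Passing from these derivatives to multipliers requires a chain rule, and there the structure of $K$ enters again. Characterizations with multipliers are available for nonlinear programs [7, 12, 18], for the Lorentz cone [2], and for a class of finite-dimensional parabolically regular composite problems [19]. A nonstrict sufficient condition on a neighborhood was given for nonlinear programs in [15]. We know of no such result for general $K$.

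We show that no structure of $K$ is needed. Let $X$ be reflexive and let the constraint be metrically subregular at a KKT point $\bar x$. Consider the KKT points near $\bar x$ of the problems with objectives $f-\langle a,\cdot\rangle$, for small $a\in X^*$.

- Rule (1.2) holds at all these points if and only if each of them minimizes its own problem on one common neighborhood of $\bar x$.
- It holds at all of them with a margin $c\|u\|^2$, $c>0$, if and only if $\bar x$ is tilt stable with constant $1/c$.

The margin may also be measured in a weaker norm. We assume no Legendre form, no interior point of $K$, no proto-differentiability and no uniqueness of multipliers.

Section 2 collects preliminary facts. Section 3 proves the mean value theorem. The difficulty is that second-order tangent sets may be empty, and that bounded second-order difference quotients need not have convergent subsequences. We construct a point where they converge by repeatedly bisecting chords of the graph of the KKT map. Section 4 gives the characterizations, the application to variable ordering structures, and two examples on the role of the hypotheses.

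## 2. Preliminaries

Except in Example 4.7, $X$ is reflexive. We write $B(x,\delta)$ for an open ball and $J=\partial(\frac12\|\cdot\|^2)$ for the duality map, and we put $\sup\emptyset=-\infty$. For a closed set $\Omega$ and $x\in\Omega$, $T(\Omega,x)$ is the contingent cone. The Fréchet normal cone $N(\Omega,x)$ consists of all $\nu$ with $\langle\nu,y-x\rangle\le o(\|y-x\|)$ for $y\in\Omega$. The second-order contingent and adjacent sets, which are those of index $1$ in [20], are

$$T^2(\Omega,x,u)=\{w\mid \exists\, t_n\downarrow0,\ \exists\, w_n\to w,\ x+t_nu+\tfrac12t_n^2w_n\in\Omega\},$$

$$T^{\flat2}(\Omega,x,u)=\{w\mid \forall\, t_n\downarrow0,\ \exists\, w_n\to w,\ x+t_nu+\tfrac12t_n^2w_n\in\Omega\}.$$

The adjacent set of a convex set is convex.

We use the following standard facts.

- **(F1)** (Ekeland's principle.) Let $F$ be lower semicontinuous and bounded below on a closed set $S$, and let $\hat x\in S$ and $\eta>0$. Then some $x\in S$ with $F(x)\le F(\hat x)$ minimizes $F+\eta\|\cdot-x\|$ on $S$.
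- **(F2)** A continuous concave function on $X$ is Fréchet differentiable on a dense set. Moreover, $X$ has an equivalent norm for which $J$ is a norm-to-norm homeomorphism of $X$ onto $X^*$. Any norm that is locally uniformly convex together with its dual has this property; see [9].
- **(F3)** Let $\chi$ be convex and continuous, and let $x$ be a local minimizer of $f+\chi$ on $\Omega$. Then $-f'(x)-\xi$ is a limiting normal to $\Omega$ at $x$ for some $\xi\in\partial\chi(x)$. That is, it is a weak limit of a sequence $\nu_n\in N(\Omega,x_n)$ with $x_n\to x$; see [17, Chapter 2].

**Definition 2.1.** A closed set $\Omega$ is *weakly convex near* $\bar x\in\Omega$ if there are $r_0,\rho>0$ such that

$$\operatorname{dist}\big((1-s)x+sy,\Omega\big)\le r_0\,s(1-s)\|y-x\|^2 \tag{2.1}$$

for all $s\in[0,1]$ and $x,y\in\Omega\cap U$, where $U=\operatorname{cl}B(\bar x,\rho)$.

**Definition 2.2** (see [21]). A point $\bar x$ is a *tilt-stable minimizer of $f$ on $\Omega$ with constant $1/c$* if, for some $\tau>0$, the map

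$$a\mapsto\operatorname{argmin}\{f(x)-\langle a,x\rangle\mid x\in\Omega,\ \|x-\bar x\|\le\tau\}$$

is single-valued and $(1/c)$-Lipschitz near $0\in X^*$, and has the value $\bar x$ at $0$.

Up to and including Proposition 4.2, we assume that $\Omega$ is weakly convex near $\bar x$ and that $-f'(\bar x)\in N(\Omega,\bar x)$. We also fix a continuous seminorm $|\cdot|$ on $X$, which may be zero. Put

$$\mathcal G=\{(x,a)\mid x\in\Omega,\ a-f'(x)\in N(\Omega,x)\},\qquad \mathcal G_\delta=\mathcal G\cap\big(B(\bar x,\delta)\times B(0,\delta)\big).$$

Decrease $\rho$ so that $f'$ and $f''$ are bounded on $U$, and set

$$L=1+\sup_U\|f'\|,\qquad A=2L+3,\qquad \mathcal G^\sharp=\{(x,a)\in\mathcal G\mid \|x-\bar x\|<\rho,\ \|a\|\le A\}.$$

Letting $s\downarrow0$ in (2.1) gives

$$\langle\nu,y-x\rangle\le r_0\|\nu\|\,\|y-x\|^2\qquad\text{for } x,y\in\Omega\cap U,\ \nu\in N(\Omega,x). \tag{2.2}$$

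Hence there is $r\ge1$ such that $|\cdot|^2\le r\|\cdot\|^2$ and, for all $(x,a)\in\mathcal G^\sharp$ and $y\in\Omega\cap U$,

$$\langle a-f'(x),y-x\rangle\le r\|y-x\|^2, \tag{2.3}$$

$$f(y)-f(x)-\langle a,y-x\rangle-\tfrac12|y-x|^2\ge-\tfrac r2\|y-x\|^2. \tag{2.4}$$

Adding (2.4) for two pairs $(x',a'),(x'',a'')\in\mathcal G^\sharp$ yields

$$\langle a''-a',x''-x'\rangle-|x''-x'|^2\ge-r\|x''-x'\|^2. \tag{2.5}$$

**Lemma 2.3.**

(i) *If $(x_n,a_n)\in\mathcal G$, $x_n\to x\in B(\bar x,\rho)$ and $a_n\to a$, then $(x,a)\in\mathcal G$.*

(ii) *If $\chi$ is convex and continuous and $x\in B(\bar x,\rho)$ locally minimizes $f+\chi$ on $\Omega$, then $(x,a)\in\mathcal G$ for some $a\in-\partial\chi(x)$.*

(iii) *Let $\|y-\bar x\|<\rho/2$, $\|b\|\le1$, $M\ge2A/\rho$ and $M\operatorname{dist}(y,\Omega)<1$. For every $\eta\in(0,1]$ there are $(x,a)\in\mathcal G^\sharp$ and $\xi\in J(y-x)$ with $\|a-b-M\xi\|\le\eta$.*

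*Proof.* Weakly convergent sequences are bounded. So (2.2) shows that limiting normals at points of $B(\bar x,\rho)$ are Fréchet normals. This gives (i) and, by (F3), also (ii).

For (iii), choose $\hat x\in\Omega$ with $M\|\hat x-y\|<1$. Then $\hat x\in U$. Apply (F1) on $\Omega\cap U$ to $f-\langle b,\cdot\rangle+\frac M2\|\cdot-y\|^2$. The resulting point $x$ satisfies

$$\tfrac M2\big(\|x-y\|^2-\|\hat x-y\|^2\big)\le L\big(\|x-y\|+\|\hat x-y\|\big).$$

Thus $M\|x-y\|\le2L+1$, and so $x\in B(\bar x,\rho)$. Part (ii) supplies $a$ and $\xi$, and $\|a\|\le1+(2L+1)+1=A$. $\square$

## 3. A second-order mean value theorem

The next theorem says that a failure of monotonicity between two nearby points of $\mathcal G$ is always detected by a second-order tangent vector at a third nearby point.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $(x_0,a_0),(x_1,a_1)\in\mathcal G_\delta$ satisfy*

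$$\langle a_1-a_0,x_1-x_0\rangle<|x_1-x_0|^2. \tag{3.1}$$

*Then there are $(x,a)\in\mathcal G_\varepsilon$, $u\in X$ and $w\in T^2(\Omega,x,u)$ such that*

$$\langle f'(x)-a,u\rangle=0,\qquad f''(x)(u,u)+\langle f'(x)-a,w\rangle<|u|^2. \tag{3.2}$$

*Moreover, $x-x_0=tv$ for some $t\in\mathbb R$ and some $v$ with $\|v-u\|\le\varepsilon\|u\|$.*

*Proof.* Since $\varepsilon$ is arbitrary, it suffices to obtain the last estimate with $2\varepsilon$. For the same reason we may renorm $X$ as in (F2), keeping the seminorm $|\cdot|$ unchanged. Put

$$d=\|x_1-x_0\|>0,\qquad b(t)=(1-t)a_0+ta_1,\qquad \mu=\max\{400r/\varepsilon^2,\ A+2,\ 2A/\rho\}.$$

The number $\delta\le1$ will be small in terms of $\varepsilon$, $\mu$ and the constants of Section 2 only.

*Step 1: chords and their energy.* A *chord* $\sigma$ is an interval $[t',t'']\subseteq[0,1]$ of length $h>0$, with pairs $(x',a'),(x'',a'')\in\mathcal G^\sharp$ attached to its ends. We write

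$$p'=a'-b(t'),\qquad p''=a''-b(t''),\qquad \nu'=a'-f'(x'),\qquad \nu''=a''-f'(x''),$$

$$u(\sigma)=\frac{x''-x'}h,\qquad p(\sigma)=\frac{p'+p''}2 .$$

With $\Gamma(p)=\|p\|^2/(2\mu)$ and $\zeta\in X$, define

$$E(\sigma)=\frac{\langle a''-a',x''-x'\rangle}{h^2}-|u(\sigma)|^2+\frac{\Gamma(p')+\Gamma(p'')}2,\qquad E_\zeta(\sigma)=E(\sigma)+\langle p(\sigma),\zeta\rangle .$$

We have $\|p'\|,\|p''\|\le A+1$. By (2.5),

$$E(\sigma)\ge-r\|u(\sigma)\|^2+\frac{\|p'\|^2+\|p''\|^2}{4\mu}. \tag{3.3}$$

The two given pairs form a chord $\sigma_0$ on $[0,1]$, and (3.1) says that $E(\sigma_0)<0$.

A *bisection* of $\sigma$ attaches a pair $(x,a)\in\mathcal G^\sharp$ to the midpoint $m$ of its interval. It produces a left half $\sigma^-$ and a right half $\sigma^+$. Put $p=a-b(m)$, and call

$$w=\frac8{h^2}\Big(\frac{x'+x''}2-x\Big)$$

the *acceleration* of the bisection. Then

$$u(\sigma^\pm)=u(\sigma)\pm\tfrac h4w. \tag{3.4}$$

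Expanding the products gives

$$\langle a-a',x-x'\rangle+\langle a''-a,x''-x\rangle=\tfrac12\langle a''-a',x''-x'\rangle-\tfrac{h^2}4\langle p-p(\sigma),w\rangle .$$

Since $|\cdot|^2$ and $\Gamma$ are convex, it follows that

$$\frac{E_\zeta(\sigma^-)+E_\zeta(\sigma^+)}2\le E_\zeta(\sigma)+\frac12\Big[\Gamma(p)-\Gamma(p(\sigma))-\langle p-p(\sigma),w-\zeta\rangle\Big].$$

For $0<\eta\le1$, we speak of a *$(\zeta,\eta)$-bisection* if

$$\|p-\mu J(w-\zeta)\|\le\eta .$$

In that case $\|w-\zeta\|\le(A+2)/\mu\le1$. The function $\Gamma-\langle\cdot,w-\zeta\rangle$ is minimized at $\mu J(w-\zeta)$, and it is $2$-Lipschitz on the ball of radius $A+2$. So the bracket is at most $2\eta$, and every $(\zeta,\eta)$-bisection satisfies

$$\tfrac12\big(E_\zeta(\sigma^-)+E_\zeta(\sigma^+)\big)\le E_\zeta(\sigma)+\eta. \tag{3.5}$$

*Step 2: bounded accelerations.* For $W\subseteq X$, let $\mathcal S(\sigma,W)$ consist of $\sigma$ and all chords obtained from it in finitely many steps. Each step bisects the current chord with an acceleration in $W$ and keeps one half.

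Put $\mathcal S_0=\mathcal S(\sigma_0,B(0,\varepsilon d))$ and $V=\operatorname{cl}B(x_1-x_0,\varepsilon d/2)$. By (3.4) and induction, every $\sigma\in\mathcal S_0$ satisfies

$$u(\sigma)\in V,\qquad x'\in x_0+t'V,\qquad x''\in x_0+t''V. \tag{3.6}$$

In particular, $\|u(\sigma)\|\le2d$.

Let $\delta$ and $\beta_0>0$ be small. Then every $\sigma\in\mathcal S_0$ has a $(\zeta,\eta)$-bisection for all $\|\zeta\|<\beta_0$ and all $\eta\in(0,1]$. To see this, apply Lemma 2.3(iii) with

$$y=\frac{x'+x''}2-\frac{h^2}8\zeta,\qquad b=b(m),\qquad M=\frac{8\mu}{h^2}.$$

Here $MJ(y-x)=\mu J(w-\zeta)$. The hypotheses of the lemma hold because $\|y-\bar x\|\le5\delta+\beta_0$ and, by (2.1), $M\operatorname{dist}(y,\Omega)\le\mu(8r_0d^2+\beta_0)$.

Put $\lambda_0=E(\sigma_0)/2<0$, and decrease $\beta_0$ so that

$$(A+2)\beta_0<-\lambda_0/2,\qquad \beta_0\le\varepsilon d/20 .$$

Let $\zeta_0=w_0=0$ and $\varepsilon_j=2^{-j}\varepsilon d$. We shall construct chords $\sigma_j$, vectors $\zeta_j,w_j\in X$ and numbers $\beta_j>0$, $\lambda_j\le\lambda_0$ with the following property, where $\mathcal S_j=\mathcal S(\sigma_j,B(w_j,\varepsilon_j))$.

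> **(P$_j$)** Let $\zeta\in B(\zeta_j,\beta_j)$. Then $E_\zeta(\sigma_j)<\lambda_j$. If $\sigma\in\mathcal S_j$ and $E_\zeta(\sigma)<\lambda_j$, then every $(\zeta,\beta_j)$-bisection of $\sigma$ has $\|w-w_j\|\le\varepsilon_j/2$.

We first check (P$_0$). Its first assertion follows from $|E_\zeta-E|\le(A+1)\beta_0$. For the second, (3.5) shows that one of the two halves has $E<0$. Applying (3.3) to this half gives $\|p\|\le2\sqrt{\mu r}\,(2d+\|w\|)$. Therefore

$$\|w\|\le2\beta_0+\frac{\|p\|}\mu\le\frac{\varepsilon d}{10}+\frac\varepsilon{10}(2d+\|w\|),$$

and so $\|w\|\le\varepsilon d/3$.

*Step 3: convergent accelerations.* Assume (P$_j$), together with $\mathcal S_j\subseteq\mathcal S_0$ and $B(\zeta_j,\beta_j)\subseteq B(0,\beta_0)$. The function

$$\ell(\zeta)=\inf_{\sigma\in\mathcal S_j}E_\zeta(\sigma)$$

is finite by (3.3), concave and Lipschitz. By (F2), it has a Fréchet derivative $\pi_j$ at some point $\zeta_{j+1}\in B(\zeta_j,\beta_j)$. Define

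$$w_{j+1}=\zeta_{j+1}+J^{-1}(\pi_j/\mu).$$

Call a sequence $(\sigma^n)$ *minimizing* if it eventually lies in $\mathcal S_j$ and $e_n:=E_{\zeta_{j+1}}(\sigma^n)-\ell(\zeta_{j+1})\to0$. For such a sequence, large $n$ and all $\xi\in X$,

$$\langle p(\sigma^n),\xi\rangle\ge\ell(\zeta_{j+1}+\xi)-\ell(\zeta_{j+1})-e_n .$$

Fréchet differentiability therefore gives $p(\sigma^n)\to\pi_j$ in norm.

*Claim.* Let $(\sigma^n)$ be minimizing, $\zeta^n\to\zeta_{j+1}$ and $\eta^n\to0$. Take a $(\zeta^n,\eta^n)$-bisection of $\sigma^n$ for each $n$. Then both sequences of halves are minimizing, the vectors $p',p,p''$ of these bisections tend to $\pi_j$, and the accelerations tend to $w_{j+1}$.

Indeed, $\ell(\zeta_{j+1})<\lambda_j$. So (P$_j$) applies for large $n$, and both halves lie in $\mathcal S_j$. Their values of $E_{\zeta_{j+1}}$ are at least $\ell(\zeta_{j+1})$, while by (3.5) their mean is at most $\ell(\zeta_{j+1})+o(1)$. Both sequences of halves are thus minimizing. Consequently the three means

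$$\tfrac12(p'+p''),\qquad\tfrac12(p'+p),\qquad\tfrac12(p+p'')$$

tend to $\pi_j$, and hence so do $p',p,p''$. Continuity of $J^{-1}$ gives the convergence of the accelerations. This proves the claim.

The claim and (P$_j$) imply $\|w_{j+1}-w_j\|\le\varepsilon_j/2$, so that $B(w_{j+1},\varepsilon_{j+1})\subseteq B(w_j,\varepsilon_j)$.

There are also $\lambda_{j+1}\in(\ell(\zeta_{j+1}),\lambda_j)$ and $\beta\in(0,1]$ with the following property: if $\sigma\in\mathcal S_j$, $\|\zeta-\zeta_{j+1}\|<\beta$ and $E_\zeta(\sigma)<\lambda_{j+1}$, then every $(\zeta,\beta)$-bisection of $\sigma$ has $\|w-w_{j+1}\|\le\varepsilon_{j+1}/2$. Otherwise, letting $\beta\downarrow0$ and $\lambda_{j+1}\downarrow\ell(\zeta_{j+1})$ would produce a minimizing sequence contradicting the claim.

We need one more estimate. Fix a minimizing sequence $(\sigma^n)$. By passing to halves, we may assume that its terms are proper descendants of $\sigma_j$. Fix $k\in\mathbb N$. Starting from $\sigma^n$, perform $k$ successive $(\zeta_{j+1},1/n)$-bisections, always keeping the left half. By $k$ applications of the claim, their accelerations $w^{n,1},\dots,w^{n,k}$ tend to $w_{j+1}$ as $n\to\infty$. The last chord has length $2^{-k}h$ and slope

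$$u(\sigma^n)-\frac h2\sum_{i=1}^k2^{-i}w^{n,i},$$

where $h$ is the length of $\sigma^n$. It has the same left end as $\sigma^n$. For large $n$, (2.3) therefore gives

$$\frac{\langle\nu',u(\sigma^n)\rangle}h\le\frac12\sum_{i=1}^k2^{-i}\langle\nu',w^{n,i}\rangle+2^{2-k}rd^2 .$$

The vectors $\nu'$ are bounded. Letting $n\to\infty$ and then $k\to\infty$, we obtain

$$\frac{\langle\nu',u(\sigma^n)\rangle}h\le\tfrac12\langle\nu',w_{j+1}\rangle+o(1).$$

Keeping right halves gives, in the same way,

$$-\frac{\langle\nu'',u(\sigma^n)\rangle}h\le\tfrac12\langle\nu'',w_{j+1}\rangle+o(1).$$

Choose for $\sigma_{j+1}$ a term $\sigma^n$ so late that $E_{\zeta_{j+1}}(\sigma_{j+1})<\lambda_{j+1}$ and

$$\|p'-\pi_j\|,\ \|p''-\pi_j\|\le2^{-j},\qquad \frac{\langle\nu''-\nu',u(\sigma_{j+1})\rangle}h\ge-\tfrac12\langle\nu'+\nu'',w_{j+1}\rangle-2^{-j}. \tag{3.7}$$

Then $\mathcal S_{j+1}\subseteq\mathcal S_j$. Finally, choose $\beta_{j+1}\le\min\{\beta,\beta_j/2\}$ so small that $B(\zeta_{j+1},\beta_{j+1})\subseteq B(\zeta_j,\beta_j)$ and $E_\zeta(\sigma_{j+1})<\lambda_{j+1}$ on this ball. This gives (P$_{j+1}$).

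*Step 4: the limit.* The nested balls give limits $w_j\to w$ and $\zeta_j\to\zeta$. By continuity of $J$, we have $\pi_j\to\pi:=\mu J(w-\zeta)$.

Concatenate the bisections leading from each $\sigma_j$ to $\sigma_{j+1}$. We obtain nested chords $\tau_k$ of lengths $h_k=2^{-k}$, and the accelerations of the successive bisections tend to $w$. The intervals shrink to a point $t$. By (3.4) and (3.6), the slopes $u(\tau_k)$ converge to some $u\in V$, and the ends converge to a point $x=x_0+tv$ with $v\in V$. In particular, $\|v-u\|\le\varepsilon d\le2\varepsilon\|u\|$.

Subtract from each end of $\tau_k$ the corresponding value of the parabola

$$s\mapsto x+(s-t)u+\tfrac12(s-t)^2w .$$

The remainders tend to $0$, and so does their slope $U_k$ across $\tau_k$. By (3.4), $U_{k+1}-U_k=o(h_k)$, and hence $U_k=o(h_k)$. The two remainders of $\tau_k$ thus differ by $o(h_k^2)$. Consecutive chords share an end, so summation shows that both remainders are $o(h_k^2)$.

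One end of each interval is at distance at least $h_k/2$ from $t$. It follows that $w\in T^2(\Omega,x,u)$ or $w\in T^2(\Omega,x,-u)$.

By (3.7), the vectors $a',a''$ of $\sigma_j$ tend to $a:=b(t)+\pi$. Lemma 2.3(i) gives $(x,a)\in\mathcal G$. Since $E(\sigma_j)<\lambda_0/2<0$, (3.3) gives $\|\pi\|\le4\sqrt{\mu r}\,d$. Thus $(x,a)\in\mathcal G_\varepsilon$ if $\delta$ is small.

Put $\nu=a-f'(x)$. By (2.3), both $\langle\nu',u(\sigma_j)\rangle$ and $-\langle\nu'',u(\sigma_j)\rangle$ are at most $4rd^2h$. Hence $\langle\nu,u\rangle=0$. Along $(\sigma_j)$ we also have

$$\frac{\langle f'(x'')-f'(x'),x''-x'\rangle}{h^2}\to f''(x)(u,u).$$

Using (3.7) and $\Gamma\ge0$ in the inequality $E(\sigma_j)<\lambda_0/2$, we conclude that

$$f''(x)(u,u)-\langle\nu,w\rangle-|u|^2\le\lambda_0/2<0 .$$

This is (3.2). If necessary, replace $(u,t,v)$ by $(-u,-t,-v)$. $\square$

In a Hilbert space, the same failure is detected by adjacent sets.

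**Proposition 3.2.** *Let $X$ be a Hilbert space. For every $\varepsilon>0$ there is $\delta>0$ such that, whenever two pairs in $\mathcal G_\delta$ satisfy (3.1), relation (3.2) holds for some $(x,a)\in\mathcal G_\varepsilon$, $u\in X$ and $w\in T^{\flat2}(\Omega,x,u)$.*

*Proof.* Identify $X^*$ with $X$ and put

$$\theta(y)=\sup_{(x,a)\in\mathcal G^\sharp}\Big\{f(x)+\langle a,y-x\rangle-\tfrac r2\|y-x\|^2\Big\}.$$

The function $\varphi=\theta+\frac r2\|\cdot\|^2$ is convex and Lipschitz. Write $\partial\theta(y)=\partial\varphi(y)-ry$. By (2.4), every $(x,a)\in\mathcal G^\sharp$ satisfies $\theta(x)=f(x)$ and $a\in\partial\theta(x)$.

Conversely, let $a\in\partial\theta(x)$ with $(x,a)$ close to $(\bar x,0)$. Apply Lemma 2.3(iii) with $y=x$, $b=a$ and $M=\max\{2r,2A/\rho\}$, and call the resulting pair $(\tilde x,\tilde a)$. Monotonicity of $\partial\varphi$ gives

$$-r\|\tilde x-x\|^2\le\langle\tilde a-a,\tilde x-x\rangle\le-M\|\tilde x-x\|^2+\eta\|\tilde x-x\| .$$

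So $(\tilde x,\tilde a)\to(x,a)$ as $\eta\to0$. Hence $(x,a)\in\mathcal G$ and $\theta(x)=f(x)$.

Let $d$ and $b(t)$ be as in the preceding proof, and now put $\mu=8r$. Among the curves $\gamma\in H^1(0,1;X)$ from $x_0$ to $x_1$, minimize

$$\int_0^1\Big(\varphi(\gamma)-\tfrac r2\|\gamma\|^2-\langle b,\gamma\rangle+\tfrac\mu2\|\gamma'\|^2\Big)\,dt .$$

This functional is continuous, and it is strongly convex by Poincaré's inequality. So a minimizer exists. The subdifferential of $\gamma\mapsto\int\varphi(\gamma)$ on $L^2$ is computed pointwise [6, Proposition 2.16]. Therefore

$$a(t):=b(t)+\mu\gamma''(t)\in\partial\theta(\gamma(t))\quad\text{a.e.},$$

and in particular $\gamma''$ is bounded.

The function $k=\theta\circ\gamma$ is a supremum of functions with uniformly bounded second derivatives. It is thus semiconvex and has a second-order expansion almost everywhere. The subgradient inequality gives, almost everywhere,

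$$k'=\langle a,\gamma'\rangle,\qquad q:=k''-\langle a,\gamma''\rangle\ge-r\|\gamma'\|^2 .$$

At the ends it gives $k'(0+)\ge\langle a_0,\gamma'(0)\rangle$ and $k'(1-)\le\langle a_1,\gamma'(1)\rangle$. Hence

$$\int_0^1k''\,dt\le k'(1-)-k'(0+)\le\langle a_1-a_0,x_1-x_0\rangle+\int_0^1\langle b,\gamma''\rangle\,dt .$$

With (3.1) and Jensen's inequality, this yields

$$\int_0^1\big(q+\mu\|\gamma''\|^2\big)\,dt\le\langle a_1-a_0,x_1-x_0\rangle<\int_0^1|\gamma'|^2\,dt. \tag{3.8}$$

Put $m=\sup\|\gamma'\|$. Then (3.8) gives $\mu\int\|\gamma''\|^2\le2rm^2$. So $m\le d+m/2$, that is, $m\le2d$.

By (3.8), the set $I$ where $q+\mu\|\gamma''\|^2<|\gamma'|^2$ has positive measure. We remove from it the exceptional null sets above. On $I$ we have $\|a-b\|^2\le8\mu rd^2$. For small $\delta$, it follows that $(\gamma(t),a(t))\in\mathcal G_\varepsilon$ and $k(t)=f(\gamma(t))$ for all $t\in I$.

Choose a density point $t\in I\cap(0,1)$ at which $k$ and $\gamma$ have second-order expansions. Put

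$$x=\gamma(t),\qquad a=a(t),\qquad u=\gamma'(t),\qquad w=\gamma''(t).$$

The expansions of $k$ and $f\circ\gamma$ at $t$ agree, which gives (3.2).

For small $h>0$, choose $h_1\le h\le h_2$ with $t+h_i\in I$ and $h_2-h_1=o(h)$. The corresponding convex combination of the two points $\gamma(t+h_i)\in\Omega$ equals $x+hu+\frac12h^2w+o(h^2)$. By (2.1), its distance from $\Omega$ is $o(h^2)$. Thus $w\in T^{\flat2}(\Omega,x,u)$. $\square$

**Remark 3.3.** Forcing minimizing sequences to converge by a small linear perturbation, as in Step 3, is the idea of Stegall's principle [23]. Iterating smaller and smaller perturbations follows Borwein and Preiss [5]. Two-point problems for second-order monotone inclusions, like the one in Proposition 3.2, go back to Barbu [1].

## 4. Second-order KKT multipliers

We begin with the primal form of the main result, under the standing assumptions of Section 2.

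**Theorem 4.1.** *The following assertions are equivalent. Each is understood to hold for some $\delta>0$.*

(a) *For all $(x,a)\in\mathcal G_\delta$, all $u$ with $\langle f'(x)-a,u\rangle=0$ and all $w\in T^2(\Omega,x,u)$,*

$$f''(x)(u,u)+\langle f'(x)-a,w\rangle\ge|u|^2. \tag{4.1}$$

(b) *$\langle a_1-a_0,x_1-x_0\rangle\ge|x_1-x_0|^2$ for all $(x_0,a_0),(x_1,a_1)\in\mathcal G_\delta$.*

(c) *For all $(x,a)\in\mathcal G_\delta$ and $y\in\Omega\cap B(\bar x,\delta)$,*

$$f(y)\ge f(x)+\langle a,y-x\rangle+\tfrac12|y-x|^2. \tag{4.2}$$

*If $X$ is a Hilbert space, $T^2$ may be replaced by $T^{\flat2}$ in* (a). *If $|\cdot|^2=c\|\cdot\|^2$ with $c>0$, the assertions are also equivalent to*

(d) *$\bar x$ is a tilt-stable minimizer of $f$ on $\Omega$ with constant $1/c$.*

*Proof.* (a) $\Rightarrow$ (b) is Theorem 3.1, or Proposition 3.2 for adjacent sets. For (c) $\Rightarrow$ (a), insert $y=x+t_nu+\frac12t_n^2w_n$ in (4.2) and expand.

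(b) $\Rightarrow$ (c). Suppose that (4.2) fails for a pair $(x_0,a_0)\in\mathcal G$ close to $(\bar x,0)$ and a point $y\in\Omega$ close to $\bar x$. Put $s=\|y-x_0\|$ and

$$\Psi(x)=f(x)-f(x_0)-\langle a_0,x-x_0\rangle-\tfrac12|x-x_0|^2,\qquad \chi(v)=\eta\|v\|+2r(\|v\|-s)_+^2 .$$

Choose $\eta\in(0,rs]$ with $\Psi(y)+\chi(y-x_0)<0$. Apply (F1) to $\Psi+\chi(\cdot-x_0)$ on $\Omega\cap U$, starting from $y$ and with constant $\eta/2$. We obtain a point $x_1$ at which this function is negative. By (2.4), the vector $v=x_1-x_0$ satisfies $0<\|v\|<2s$.

Take $\xi\in\partial(\frac12|\cdot|^2)(v)$, and replace the concave term of $\Psi$ by the corresponding affine majorant touching it at $x_1$. The point $x_1$ remains a minimizer of the perturbed function in (F1). Lemma 2.3(ii) gives $(x_1,a_1)\in\mathcal G$ with

$$a_1=a_0+\xi-\xi'-\xi'',\qquad \xi'\in\partial\chi(v),\qquad\|\xi''\|\le\eta/2 .$$

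Now $\langle\xi,v\rangle=|v|^2$ and $\langle\xi',v\rangle\ge\chi(v)\ge\eta\|v\|$. Thus (3.1) holds, and

$$\|x_1-x_0\|<2s,\qquad\|a_1-a_0\|\le8rs. \tag{4.3}$$

This contradicts (b).

(b), (c) $\Rightarrow$ (d). Fix $\tau<\min\{\delta,\rho\}$ and a small $a$. Apply (F1) to $f-\langle a,\cdot\rangle$ on $\Omega\cap\operatorname{cl}B(\bar x,\tau)$, starting from $\bar x$ and with constants $1/n$. By (4.2) at $(\bar x,0)$, the resulting points satisfy $\|x_n-\bar x\|\le2\|a\|/c<\tau$. Hence $(x_n,a_n)\in\mathcal G$ for some $a_n\to a$. By (b), the sequence $(x_n)$ is Cauchy, and its limit $x$ satisfies $(x,a)\in\mathcal G_\delta$. It is the unique minimizer by (c), and it is $(1/c)$-Lipschitz in $a$ by (b).

(d) $\Rightarrow$ (c). Let $x(a)$ be the minimizer in Definition 2.2, and put

$$\psi(a)=\sup\{\langle a,y\rangle-f(y)\mid y\in\Omega,\ \|y-\bar x\|\le\tau\}.$$

This function is convex and Lipschitz, and near $0$ it has the derivative $x(\cdot)$. So, for small $a$ and $\tilde a$,

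$$\psi(\tilde a)\le\psi(a)+\langle\tilde a-a,x(a)\rangle+\frac{\|\tilde a-a\|^2}{2c}.$$

For $y\in\Omega$ near $\bar x$, choose $\tilde a\in a+cJ(y-x(a))$ and use $f(y)\ge\langle\tilde a,y\rangle-\psi(\tilde a)$. This gives (4.2) with $x=x(a)$.

It remains to show that every $(x,a)\in\mathcal G$ near $(\bar x,0)$ has $x=x(a)$. By reflexivity, the convex coercive function $\psi-\langle\cdot,x\rangle+\|\cdot-a\|^2/(4r)$ has a minimizer $\tilde a$. Comparison with its value at $a$ gives $\|\tilde a-a\|\le4r\|x-x(a)\|$. So $\tilde a$ is small, and $(x(\tilde a),\tilde a)\in\mathcal G^\sharp$. The optimality condition for $\tilde a$ gives

$$\|\tilde a-a\|=2r\|x(\tilde a)-x\|,\qquad\langle\tilde a-a,x(\tilde a)-x\rangle=-2r\|x(\tilde a)-x\|^2 .$$

By (2.5), $x(\tilde a)=x$, and then $\tilde a=a$. $\square$

For optimality of $\bar x$ alone, only directions nearly parallel to $x-\bar x$ need to be tested.

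**Proposition 4.2.** *Suppose that, for some $\delta>0$, the inequality in Theorem 4.1(a) holds for those $(x,a,u,w)$ which also satisfy*

$$x-\bar x=tv\quad\text{for some }t\in\mathbb R\text{ and some }v\text{ with }\|v-u\|\le\delta\|u\|. \tag{4.4}$$

*Then $f(y)\ge f(\bar x)+\frac12|y-\bar x|^2$ for all $y\in\Omega$ near $\bar x$.*

*Proof.* Otherwise, the construction leading to (4.3), with $(x_0,a_0)=(\bar x,0)$, gives pairs arbitrarily close to $(\bar x,0)$ that satisfy (3.1). Theorem 3.1 then contradicts the hypothesis. $\square$

We return to problem (1.1), with $\Omega=g^{-1}(K)$. For $x\in\Omega$ and $a\in X^*$, the multiplier set is

$$\Lambda(x,a)=\{z^*\in N(K,g(x))\mid f'(x)+z^*\circ g'(x)=a\}.$$

We call $(x,a)$ a *KKT pair* if $\Lambda(x,a)\ne\emptyset$. A direction $u$ is *critical* at this pair if $g'(x)u\in T(K,g(x))$ and $\langle f'(x)-a,u\rangle=0$.

Our only constraint qualification is metric subregularity: for some $\kappa>0$,

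$$\operatorname{dist}(x,\Omega)\le\kappa\operatorname{dist}(g(x),K)\quad\text{for all }x\text{ near }\bar x. \tag{4.5}$$

It follows from the Kurcyusz-Robinson-Zowe condition $g'(\bar x)X-\operatorname{cone}(K-g(\bar x))=Z$; see [4, Section 2.3].

**Theorem 4.3.** *Let $X$ be reflexive, $Z$ a Banach space, $K\subseteq Z$ closed and convex, and $f,g$ of class $C^2$. Let $(\bar x,0)$ be a KKT pair at which (4.5) holds, and let $|\cdot|$ be a continuous seminorm on $X$. The following assertions are equivalent.*

(i) *Inequality (4.2) holds for all KKT pairs $(x,a)$ in a neighborhood of $(\bar x,0)$ and all feasible $y$ in a fixed neighborhood of $\bar x$.*

(ii) *For every KKT pair $(x,a)$ in a neighborhood of $(\bar x,0)$, every critical direction $u$ and every convex set $\mathcal T\subseteq T^2(K,g(x),g'(x)u)$, there is $z^*\in\Lambda(x,a)$ with*

$$f''(x)(u,u)+\langle z^*,g''(x)(u,u)\rangle\ge\sup_{z\in\mathcal T}\langle z^*,z\rangle+|u|^2. \tag{4.6}$$

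(iii) *Assertion* (ii) *holds with multipliers satisfying $\|z^*\|\le\kappa\|f'(x)-a\|$.*

*If $X$ is a Hilbert space, it is equivalent to require* (ii) *or* (iii) *only for $\mathcal T=T^{\flat2}(K,g(x),g'(x)u)$.*

*If $|\cdot|^2=c\|\cdot\|^2$ with $c>0$, the assertions hold if and only if $\bar x$ is a tilt-stable minimizer of (1.1) with constant $1/c$.*

*Proof.* The derivative $g''$ is bounded near $\bar x$. Hence, for $x,y$ near $\bar x$ and a constant $C$,

$$\|g((1-s)x+sy)-(1-s)g(x)-sg(y)\|\le Cs(1-s)\|y-x\|^2 .$$

Convexity of $K$ and (4.5) show that $\Omega$ is weakly convex near $\bar x$.

Fix $x\in\Omega$ near $\bar x$ and write $T_K=T(K,g(x))$. We shall use the formula

$$\operatorname{dist}(z,T_K)=\max\{\langle z^*,z\rangle\mid z^*\in N(K,g(x)),\ \|z^*\|\le1\}. \tag{4.7}$$

Every functional $z^*\circ g'(x)$ with $z^*\in N(K,g(x))$ belongs to $N(\Omega,x)$. Conversely, let $\nu\in N(\Omega,x)$. Applying (4.5) to $x+tw$ and letting $t\downarrow0$ gives

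$$\langle\nu,w\rangle\le\kappa\|\nu\|\operatorname{dist}(g'(x)w,T_K)\quad\text{for all }w\in X .$$

By (4.7), weak$^*$ compactness and the minimax theorem, $\nu=z^*\circ g'(x)$ for some $z^*\in N(K,g(x))$ with $\|z^*\|\le\kappa\|\nu\|$. So, for $x$ near $\bar x$, the KKT pairs are exactly the elements of $\mathcal G$, and each has a multiplier with the bound in (iii). In particular, (i) is assertion (c) of Theorem 4.1.

(i) $\Rightarrow$ (iii). The case $\mathcal T=\emptyset$ has just been settled. Let $z\in\mathcal T$, with

$$g(x)+t_ng'(x)u+\tfrac12t_n^2z_n\in K,\qquad t_n\downarrow0,\quad z_n\to z .$$

For $\alpha\ge0$ and $k\in K$, take the convex combinations of these points with $k$, giving $k$ the weight $\frac12\alpha t_n^2$. They show that $z+\alpha(k-g(x))$ is a second-order tangent vector along the same sequence $(t_n)$. Hence, for any $w\in X$,

$$\operatorname{dist}\big(g(x+t_nu+\tfrac12t_n^2w),K\big)\le\tfrac12t_n^2\big(\Delta+o(1)\big),$$

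where $\Delta=\operatorname{dist}(g'(x)w+g''(x)(u,u)-z,T_K)$.

By (4.5), there are feasible points $y_n$ within $\frac12t_n^2(\kappa\Delta+o(1))$ of $x+t_nu+\frac12t_n^2w$. Inserting them in (4.2) gives

$$f''(x)(u,u)+\langle f'(x)-a,w\rangle+\kappa\|f'(x)-a\|\,\Delta\ge|u|^2 .$$

This holds for all $(w,z)$ in the convex set $X\times\mathcal T$. By (4.7) and the minimax theorem, a single $z^*\in N(K,g(x))$ with $\|z^*\|\le\kappa\|f'(x)-a\|$ satisfies

$$f''(x)(u,u)+\langle f'(x)-a,w\rangle+\langle z^*,g'(x)w+g''(x)(u,u)-z\rangle\ge|u|^2$$

for all such $(w,z)$. Since $w$ is arbitrary, $z^*\in\Lambda(x,a)$, and (4.6) follows.

(iii) $\Rightarrow$ (ii) is clear.

(ii) $\Rightarrow$ (i). Let $(x,a,u,w)$ be as in Theorem 4.1(a). Then $u$ is critical, and Taylor's formula gives

$$z:=g'(x)w+g''(x)(u,u)\in T^2(K,g(x),g'(x)u).$$

For $\mathcal T=\{z\}$, inequality (4.6) reduces to (4.1). So Theorem 4.1 gives (i).

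If $w\in T^{\flat2}(\Omega,x,u)$, then $z$ belongs to the convex set $T^{\flat2}(K,g(x),g'(x)u)$. The two remaining statements therefore also follow from Theorem 4.1. $\square$

**Remark 4.4.** (i) For $|\cdot|=0$, Theorem 4.3(i) expresses variational convexity [22] of the constrained objective. In particular, the nonstrict rule (1.2) on a neighborhood implies that $\bar x$ is a local minimizer. For Hilbert $X$, one may use the adjacent set, as in [20, Theorem 4.7]. By Proposition 4.2, local minimality also follows if Theorem 4.3(ii) is verified only for directions satisfying (4.4).

(ii) The seminorm allows two norms. For example, one may take $X=L^p(0,1)$ with $2<p<\infty$ and measure the margin and the growth in $L^2$.

(iii) The new implication is (a) $\Rightarrow$ (b) in Theorem 4.1, which gives the sufficiency of (4.6). Equivalences among monotonicity, uniform growth and tilt stability are known in various settings [10, 14, 18, 21, 22]. The necessity of (4.6) follows the usual duality argument [3, 8]. We included these proofs to cover the present assumptions and constants.

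We now turn to variable ordering structures. Let $Y$ be a Banach space, $S\subseteq X$ a feasible set, and $F,\mathcal C\colon X\rightrightarrows Y$, where each $\mathcal C(x)$ is a closed convex cone. Let $\bar x\in S$ and $\bar y\in F(\bar x)$, and suppose that some $e$ belongs to $\operatorname{int}\mathcal C(x)$ for all $x$ near $\bar x$. Put

$$\mathcal E=\{(x,s)\in S\times\mathbb R\mid\bar y+se\in F(x)+\mathcal C(x)\}.$$

**Corollary 4.5.** *Let $X$ be reflexive. Suppose that, near $(\bar x,0)$, the set $\mathcal E$ is described by a metrically subregular constraint $H(x,s)\in K$, with $H$ of class $C^2$ and $K$ closed and convex. Suppose that $(\bar x,0)$ is a KKT point for minimizing $s$ under this constraint, and that Theorem 4.3(ii) holds for this problem with $|(u,\tau)|^2=c\|u\|^2$, where $c\ge0$. Then*

$$\big(F(x)-\bar y-\tfrac c2\|x-\bar x\|^2e\big)\cap\big(-\operatorname{int}\mathcal C(x)\big)=\emptyset\quad\text{for all }x\in S\text{ near }\bar x .$$

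*In particular, $(\bar x,\bar y)$ is a local weak nondominated point.*

*Proof.* By Theorem 4.3 in $X\times\mathbb R$, we have $s\ge\frac c2\|x-\bar x\|^2$ on $\mathcal E$ near $(\bar x,0)$. If the displayed intersection were nonempty, then $(x,s)$ would belong to $\mathcal E$ for all $s$ slightly smaller than $\frac c2\|x-\bar x\|^2$. This is a contradiction. The last assertion follows because $e\in\mathcal C(x)$. $\square$

Here is a class of problems with such a description. Let $F=\{\phi\}$, $S=g^{-1}(-D)$ and $\mathcal C(x)=\{y\mid Q(x)y\in P\}$. Assume that $P$ and $D$ are closed convex cones, that $\phi$, $g$ and the operator-valued map $Q$ are of class $C^2$, and that $Q(\bar x)e\in\operatorname{int}P$. Then one can take

$$H(x,s)=\big(Q(x)(\phi(x)-\bar y-se),\ g(x)\big),\qquad K=(-P)\times(-D).$$

The Kurcyusz-Robinson-Zowe condition for $g$ implies the same condition for $H$, because $Q(\bar x)e\in\operatorname{int}P$. Bishop-Phelps cones $\{y\mid\|y\|\le\langle l(x),y\rangle\}$ arise from $Q(x)y=(y,\langle l(x),y\rangle)$ and $P=\operatorname{epi}\|\cdot\|$, for any norm on $Y$. Replacing $Q(x)$ by $Q(\bar x)$ gives the corresponding condition for local weak minimal points.

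The first example shows that the neighborhood is needed. It also shows that the envelope-like term cannot be replaced by the second subderivative of the indicator of $K$, which is the curvature term used under parabolic regularity in [16].

**Example 4.6.** Let $K\subseteq\mathbb R^3$ be the epigraph of the nonnegative convex function

$$\varphi(y_1,y_2)=|y_2|^{3/2}+\max_{0\le s\le1}\big(2s^2|y_1|-sy_2-s^4\big),$$

where $|\cdot|$ now denotes the absolute value. Substitute $s=\varsigma|y_1|^{1/2}$ and use $\varsigma^3-2\varsigma+2>0$ for $\varsigma\ge0$. For small $y_1$ this gives

$$\varphi(y_1,0)=y_1^2,\qquad\varphi\big(y_1,O(y_1^2)\big)=y_1^2+o(y_1^2),\qquad\varphi\big(y_1,2|y_1|^{3/2}\big)=2^{3/2}|y_1|^{9/4}.$$

First let $g$ be the identity and $f(x)=x_3-\frac12x_1^2$. The multiplier at the origin is $z^*=(0,0,-1)$, and critical directions have $u_3=0$. If $u_2\ne0$, then $T^2(K,0,u)=\emptyset$. If $u_2=0$, every $z\in T^2(K,0,u)$ has $z_3\ge2u_1^2$. So (4.6) holds at the pair $(0,0)$ with margin $\|u\|^2$. Nevertheless, $f<0$ at the feasible points $(t,2t^{3/2},2^{3/2}t^{9/4})$ for small $t>0$.

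Next let $X=\mathbb R^2$ and $g(x_1,x_3)=(x_1,0,x_3)$, with the same formula for $f$. The Kurcyusz-Robinson-Zowe condition holds, the feasible set is locally $\{x_3\ge x_1^2\}$, and the origin is tilt stable. The curve above shows that the second subderivative of the indicator of $K$ at $0$ for $z^*$ vanishes in the direction $(1,0,0)$. With this curvature term the rule would read $-1\ge0$.

The second example shows that reflexivity cannot be omitted.

**Example 4.7.** Let $X=Z=L^1(-1,1)$ and let $g$ be the identity. Let $K$ be the compact convex set of Lipschitz functions with $x(-1)=0$ and $0\le\dot x\le1$. Put $x_s(t)=(t-s)_+$, $\bar x=x_0$ and

$$f(x)=\int_{-1}^1(1-2t)x(t)\,dt-\Big(\int_{-1}^1(x-x_0)\,dt\Big)^2 .$$

Then $f(x_s)-f(x_0)=-\frac12s^2+O(s^3)$, so $\bar x$ is not a local minimizer. We show that Theorem 4.3(ii) nevertheless holds, for every seminorm.

For $(x,a)$ near $(\bar x,0)$, the function $l=f'(x)-a$ is within $1/10$ of $1-2t$ in $L^\infty$. Put $\omega(t)=\int_t^1l$. Then

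$$|\omega(t)+t(1-t)|\le(1-t)/10,$$

and $\omega$ is strictly decreasing on $[-\frac1{10},\frac1{10}]$. So, for some $s$, we have $\omega>0$ on $[-1,s)$ and $\omega<0$ on $(s,1)$. Since $\langle l,y\rangle=\int\omega\dot y$ on $K$, the pair $(x,a)$ is a KKT pair exactly when $x=x_s$. In particular, $(\bar x,0)$ is a KKT pair.

Let $u$ be critical at such a pair, and suppose that $T^2(K,x_s,u)\ne\emptyset$. Then $x_s+y_n\in K$ for some $y_n=t_nu+\frac12t_n^2w_n$, with $t_n\downarrow0$ and $(w_n)$ convergent in $L^1$. The functions $y_n$ are $1$-Lipschitz and vanish at $-1$. Moreover,

$$\int|\omega|\,|\dot y_n|=\langle l,y_n\rangle=O(t_n^2).$$

Hence $u=0$ on $(-1,s)$, and $u$ equals a constant $\alpha$ on $(s,1)$. Comparing $y_n(s+\tau)$ with $y_n(s-\tau)$ for $0<\tau<|\alpha|t_n/4$ gives

$$\int_{|t-s|<|\alpha|t_n/4}|w_n|\,dt\ge\frac{\alpha^2}4 .$$

Convergence in $L^1$ forces $\alpha=0$. Thus $T^2(K,x_s,u)$ is empty for every nonzero critical direction. For $u=0$, (4.6) holds because $T^2(K,x_s,0)=T(K,x_s)$.

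**Perspectives.** The failure in Example 4.7 comes from the curve $s\mapsto x_s$, whose derivative is Lipschitz but nowhere differentiable in $L^1$. We do not know whether Theorem 4.3 holds in every space with the Radon-Nikodým property. Nor do we know whether adjacent sets suffice in all reflexive spaces. Our conditions involve nearby KKT pairs, and reducing them to conditions at $\bar x$ for particular infinite-dimensional cones, such as those of state constraints, is a natural next problem.
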